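# The Optimal Memory of Server-Side Unlearning for Every Decaying Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server can undo the contribution of a user by subtracting that user's past updates. Lang, Helvits and Shlezinger reduce the required storage by compressing the updates round by round, which leaves a footprint linear in the number of rounds $T$. We ask how accurately the subtraction can be performed by a server that holds $R$ bits per user and parameter throughout training, and may overwrite them. Under their assumptions on the gradients, we determine the optimal mean-squared error within a constant factor, for every non-increasing learning rate, rate, horizon, dimension and number of users. It is governed by an average of the reverse water-filling function over geometrically spaced water levels, and is attained by progressively freezing the stored values. A companion formula covers unbiased schemes. For the learning rate $a/(t+b)$ and long training, the optimal normalized error is $\Theta(2^{-R}/\sqrt R)$, with or without unbiasedness. The best append-only log has error $\Theta(1/R)$, and the error of an unbiased one diverges with $T$.

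**Index Terms:** Federated unlearning, rate-distortion theory, streaming algorithms, stochastic rounding.

## I. Introduction

Models trained on data from many sources must sometimes forget one of them, because its owner withdraws consent or its data turns out to be corrupted. In federated learning the request may arrive after the users have left, and the server must then act alone. Methods such as FedEraser [2] and Fast-FedUL [3] prepare for unlearning by retaining past updates, at a large cost in memory.

Lang, Helvits and Shlezinger [1] treat this cost as a source coding problem. Their scheme, MEDU, subsamples, thresholds and quantizes the updates of each round, and appends the result to a log. Its error stays bounded as training proceeds, but its log grows linearly, and no lower bound is given. Their unlearning rule depends on the history only through one weighted sum per user, and keeping such sums is a familiar device (see, e.g., [4]). A finite-precision sum, however, is requantized in every round. It is therefore unclear how much a server gains from being allowed to overwrite its memory.

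Related questions arise in information theory and in streaming. Cuff, Su and El Gamal [5] studied lossy summation along a cascade of encoders. Yang, Grover and Kar [6] showed that the incremental distortions in such networks add up, and found the optimal sum rate as the distortion tends to zero. Their converse loses a term proportional to the accumulated distortion divided by the variance of one summand. For long training with a decaying learning rate, this ratio is exponentially large in $R$ in the rounds that matter. Lower bounds for the coin problem [7], [8] show that summing $T$ equally weighted signs takes $\Omega(\log T)$ bits. Most recently, Wu, Wang and Deng [9] found the minimax rate for estimating a Gaussian mean from identically distributed samples with finite memory. Both [6] and [9] analyze entropy after Gaussian smoothing, as do we. To our knowledge, no earlier result gives the optimal error for a decaying learning rate outside the high-resolution limit, even in its exponent.

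We make the following contributions.

- **Optimal tradeoff:** We characterize the memory-distortion curve within a constant factor, for all non-increasing learning rates and all rates.
- **Matching scheme:** We introduce *progressive freezing*. For square-summable learning rates its memory does not grow with $T$, and it can beat a fixed-grid accumulator by an unbounded factor.
- **Cost of unbiasedness:** We characterize unbiased schemes too, whenever their error is a small fraction of that of storing nothing.
- **Cost of appending:** For the learning rate analyzed in [1], append-only logs need exponentially more bits than rewritable memory.

Section II sets up the model, and Section III defines bounded-memory unlearning and our scheme. Section IV states the results, Section V concludes, and the Appendix contains the proofs.

Vectors are boldface, $\odot$ is the entrywise product, and entropies are in nats. The symbols $\lesssim$ and $\asymp$ hide positive constants that never depend on $R$, $T$, $M$ or $U$.

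## II. System Model

### A. Distributed Learning

A server trains a model with $M$ parameters using $U\ge2$ users, starting from a fixed $\mathbf w_1$. In round $t=1,\dots,T$, user $u$ sends a stochastic gradient $\mathbf g_t^u$, and the server sets

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\bar{\mathbf g}_t,\qquad \bar{\mathbf g}_t:=\frac1U\sum_u\mathbf g_t^u .$$

The learning rate satisfies $\eta_1\ge\dots\ge\eta_T>0$. We write $v_t:=\eta_t^2$ and $V:=\sum_{t\le T}v_t$, and let $V_{\mathcal I}:=\sum_{t\in\mathcal I}v_t$ for a set of rounds $\mathcal I$.

### B. Distributed Unlearning

The rule of [1], taken from [3], removes user $u$ by returning

$$\mathbf w'_u:=\mathbf w_1-\sum_t\frac{\eta_t}{U-1}\sum_{u'\ne u}\mathbf g_t^{u'}=\mathbf w_{T+1}+\frac1{U-1}\sum_t\eta_t(\mathbf g_t^u-\bar{\mathbf g}_t).\tag{1}$$

Only deviations from the average matter, and they have $N:=(U-1)M$ degrees of freedom. Let the rows of $Q\in\mathbb R^{(U-1)\times U}$ be an orthonormal basis of the zero-sum vectors. For the gradient scale $G$ of Section IV-A, define $\mathbf x_t\in\mathbb R^N$ by its $U-1$ blocks

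$$\mathbf x_t^k:=\frac{\sqrt M\,\eta_t}{G}\sum_uQ_{ku}\mathbf g_t^u .$$

Put $\mathbf s_{\mathcal I}:=\sum_{t\in\mathcal I}\mathbf x_t$ and $\mathbf s_t:=\mathbf x_1+\dots+\mathbf x_t$. For $\mathbf y\in\mathbb R^N$ let $A_u\mathbf y:=\sum_kQ_{ku}\mathbf y^k$. Then $A_u\mathbf x_t=\sqrt M\eta_t(\mathbf g_t^u-\bar{\mathbf g}_t)/G$, so

$$\mathbf w'_u=\mathbf w_{T+1}+\frac{G}{(U-1)\sqrt M}\,A_u\mathbf s_T.\tag{2}$$

## III. Unlearning with Bounded Memory

### A. Framework

As in [1], random seeds are free. We also give the server all global models at no charge.

**Definition 1 (Scheme).** A scheme keeps a binary string $m_t$, with $m_0$ empty. It computes $m_t$ from $m_{t-1}$, the gradients of round $t$, the index $t$, the seed and the global models so far. Let $Z$ denote the seed together with all global models. For each $t$ and each value of $Z$, the possible strings $m_t$ form a prefix-free set. On a request to remove $u$, the scheme outputs $\hat{\mathbf w}_u$ as a function of $(m_T,u,Z)$.

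Fixed-length memory is a special case. Computation within a round is unrestricted, but any buffer carried between rounds is part of $m_t$.

Given a class of gradient laws, a scheme has *rate* at most $R$ if the expected length of $m_t$ is at most $NR$ for every $t$ and every law in the class. Its *distortion* is

$$D:=\frac{(U-1)^2}{G^2}\,\sup_{\text{laws}}\max_u\mathbb E\|\hat{\mathbf w}_u-\mathbf w'_u\|^2 .$$

We consider two optional requirements.

- *R1 (Unbiased).* $\mathbb E[\hat{\mathbf w}_u-\mathbf w'_u]=0$ for every $u$ and every law in the class.
- *R2 (Append-only).* $m_{t-1}$ is always a prefix of $m_t$.

The analysis in [1] relies on unbiasedness. MEDU is append-only when its thresholding reference is read from storage.

### B. Progressive Freezing

The scheme keeps a vector $\mathbf y_t$ of $N$ registers, with $\mathbf y_0=0$. Its parameters are an integer $L\ge1$, a grid size $\Delta>0$, a range $\Gamma\ge2^L\Delta$, and a cutoff $K\in\{L,\infty\}$. Define the water levels and the epoch of round $t$ by

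$$\lambda_j:=4^{-j}L\Delta^2,\qquad j(t):=\min\{j\ge0:\ v_t\ge\lambda_j\}.$$

The epoch is non-decreasing in $t$. Let $\mathrm{SR}_\delta$ denote stochastic rounding to a neighboring point of $\delta\mathbb Z$, using fresh randomness. It is unbiased and has variance at most $\delta^2/4$ [10].

*1) Encoder:*

**E1 Lifetimes.** Each of the $M$ parameter positions draws from the seed an integer $J\ge0$ with $\Pr[J\ge j]=p_j:=L/(L+j)$. The $U-1$ registers at that position are *active* in round $t$ if $j(t)\le J$ and $j(t)<K$. Otherwise they are *frozen*.

**E2 Accumulation.** Let $j=j(t)$. A register with value $y$, whose entry of $\mathbf x_t$ is $x$, is updated by

$$y\leftarrow\begin{cases}\mathrm{SR}_{2^{-j}\Delta}(y+x/p_j)&\text{if active},\\ \mathrm{SR}_{2^{L}\Delta}(y)&\text{if frozen}.\end{cases}$$

A frozen register thus changes at most once. The factor $1/p_j$ is the usual correction for randomized truncation [11].

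**E3 Coding.** A value $y$ on a grid of size $\delta$ is stored with a Golomb–Rice code [12]. The code holds the sign, the lowest $\lceil\log_2(\Gamma/\delta)\rceil$ bits of $|y|/\delta$, and the remaining quotient in unary. It is prefix-free, with length at most

$$\log_2(\Gamma/\delta)+3+|y|/\Gamma.\tag{3}$$

*2) Decoder:*

**D1 Parsing.** The seed and the round determine the grid of each register, which allows $\mathbf y_T$ to be read.

**D2 Unlearning.** The output is (2) with $\mathbf y_T$ in place of $\mathbf s_T$.

Freezing a register releases at least $L$ bits. Giving up a fraction of about $1/L$ of the active registers therefore buys one more bit for all the others, which lets their precision follow the learning rate.

## IV. Theoretical Evaluation

### A. Assumptions

Our class consists of all joint laws of the gradients that satisfy the following conditions, for given $G,B>0$ and $\beta>1$. They are what AS5 and AS4 of [1] require of the training gradients.

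- *AS1.* $\mathbb E\|\mathbf g_t^u\|^2\le G^2$.
- *AS2.* $|\mathbb E\langle\mathbf g_t^u,\mathbf g_{t'}^u\rangle|\le B/|t-t'|^\beta$ for $t\ne t'$.

Set $\kappa:=1+2BG^{-2}\sum_{i\ge1}i^{-\beta}$. Let $D^\star(R)$ be the infimum of the distortion at rate $R$, and let $D^\star_{\rm u}(R)$ be the infimum under R1.

The class contains the point mass at zero and its mixtures with a small enough mass at any fixed sequence. Hence R1 is equivalent to unbiasedness, over the seed, for every fixed gradient sequence.

### B. Compression Analysis

Define the reverse water-filling function and its multilevel version by

$$W(\lambda):=\sum_{t=1}^T\min\{\eta_t^2,\lambda\},\qquad F_K(L,\Delta):=4^L\Delta^2+\frac1L\sum_{0\le j<K}W(4^{-j}L\Delta^2).$$

**Proposition 1.** *Suppose $F_K(L,\Delta)\le V$, and take $\Gamma=\sqrt{5\kappa V}$. Progressive freezing has distortion at most $9\kappa F_K(L,\Delta)$ and rate at most*

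$$\log_2(\sqrt V/\Delta)+4+\tfrac12\log_2(5\kappa).$$

*For $K=\infty$ it is unbiased.*

*Proof:* See Appendix A.

### C. Optimality

For $R\ge0$ and $\Delta=2^{-R}\sqrt V$, define

$$\boxed{\ \Phi(R):=\min_{L\ge1}\Big\{4^L\Delta^2+\frac1L\sum_{j=0}^{L-1}W\big(4^{-j}L\Delta^2\big)\Big\},\ }$$

where $L$ ranges over the integers. Let $\Phi_{\rm u}(R)$ be the same expression with the sum extended to all $j\ge0$.

**Theorem 1.** *There is a universal constant $C$ such that, for every non-increasing learning rate and all $R\ge0$, $T,M\ge1$ and $U\ge2$,*

$$\Phi(R)/232\le D^\star(R)\le C\kappa^2\,\Phi(R).$$

*Proof:* See Appendix B.

**Theorem 2.** *In the same setting, $D^\star_{\rm u}(R)\ge c\,\Phi_{\rm u}(R)$ for a universal $c>0$. If $\Phi_{\rm u}(R)\le V/(1280\kappa)$, then also $D^\star_{\rm u}(R)\le C\kappa^2\,\Phi_{\rm u}(R)$.*

*Proof:* See Appendix C.

### D. Polynomial Learning Rates

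We now take $\eta_t\asymp t^{-\gamma}$ with $\gamma>1/2$. The schedule $a/(t+b)$ of [1] has $\gamma=1$. Hidden constants may depend on $\kappa$, $\gamma$ and the constants in $\eta_t\asymp t^{-\gamma}$.

**Corollary 1.** *For all $R\ge1$ and $T\ge1$,*

$$D^\star(R)\asymp4^{-R}\min\big\{T,\ (4^R/R)^{1/(2\gamma)}\big\}.$$

*The same holds for $D^\star_{\rm u}(R)$ once $R$ exceeds a constant $R_0$ that does not depend on $T$, $M$ or $U$.*

*Proof:* See Appendix D.

The append-only problem separates over rounds. The first claim below is essentially classical reverse water-filling [13].

**Proposition 2.** *Let $\gamma=1$ and $1\le R\le T$. The optimal distortion is $\asymp1/R$ under R2, and $\asymp\ln^2(eT/R)/R$ under both R1 and R2.*

*Proof:* See Appendix E.

**Table I.** Optimal distortion for $\eta_t=a/(t+b)$, $R\ge R_0$ and $T\ge2^R$.

| Memory model | Order of the distortion |
|---|---|
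| Append-only and unbiased | $\ln^2(eT/R)/R$ |
| Append-only | $1/R$ |
| Rewritable, unbiased or not | $2^{-R}/\sqrt R$ |
| Unlimited during training, $R$ bits afterwards | $4^{-R}$ |

The last row is ordinary quantization of $\mathbf s_T$. It follows from (3) and (6) below.

### E. Discussion

For the schedule of [1] and arbitrarily long training, distortion $D$ requires

$$R=\log_2\tfrac1D-\tfrac12\log_2\log_2\tfrac1D+O(1)\qquad(D\to0),$$

and this rate suffices. Computing the correction during training thus takes asymptotically twice as many bits as storing it afterwards.

A single fixed grid does not attain this bound. On Gaussian inputs, an accumulator that rounds stochastically to a grid $\Delta\asymp2^{-R}$ adds variance of order $\Delta\min\{\Delta,\eta_t\}$ in round $t$. For $T\ge2^R$ the total is of order $2^{-R}\ln(eT2^{-R})$, which misses the factor $1/\sqrt R$ and diverges with $T$.

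Progressive freezing uses $T$ only in the choice of its parameters. For a square-summable learning rate they can be chosen for $T=\infty$, and the guarantee then holds whenever the request arrives. For $K=\infty$, the compression error has zero mean given all training data. It therefore adds orthogonally to the gap between (1) and the retrained model. This is the additive guarantee of [1], with storage independent of $T$ and without their assumptions on overload and thresholding noise.

Our results concern the computation of (1), and do not improve that rule or certify erasure. Persistent drift between users can violate AS2. For classes that include such drift, only our lower bounds carry over. Non-monotone schedules are not covered, and the constants are not optimized.

## V. Conclusions

We determined, within a constant factor, the best accuracy of subtraction-based server-side unlearning under a memory budget, for every non-increasing learning rate. For the schedule $a/(t+b)$, overwriting reduces the required memory exponentially and removes the cost of unbiasedness. The optimum is attained by a scalar scheme that freezes some registers in order to refine the rest.

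## Appendix

### A. Proof of Proposition 1

By AS1, AS2 and $2\eta_t\eta_{t'}\le v_t+v_{t'}$, every set of rounds satisfies $\mathbb E\|\sum_{t\in\mathcal I}\eta_t\mathbf g_t^u\|^2\le\kappa G^2V_{\mathcal I}$. Since $Q$ is a contraction and $U\le2(U-1)$, this gives

$$\tfrac1N\mathbb E\|\mathbf s_{\mathcal I}\|^2\le2\kappa V_{\mathcal I},\qquad\tfrac1M\mathbb E\|A_u\mathbf s_{\mathcal I}\|^2\le4\kappa V_{\mathcal I}.\tag{4}$$

Write $F=F_K(L,\Delta)$ and $\Psi=F-4^L\Delta^2$. Let $\boldsymbol\alpha_j$ have the entry $\alpha_j=\mathbf 1\{J\ge j\}/p_j$ at each register. Then $\alpha_0=1$, $\mathbb E\alpha_j=1$ and $\mathbb E[\alpha_j\alpha_{j'}]=1+\min\{j,j'\}/L$. The differences $\alpha_j-\alpha_{j-1}$ are therefore centered, uncorrelated and of variance $1/L$. With $\mathcal I_j:=\{\tau\le t:\ j\le j(\tau)<K\}$, step E2 gives

$$\mathbf y_t=\mathbf s_{\mathcal I_0}+\sum_{1\le j<K}(\boldsymbol\alpha_j-\boldsymbol\alpha_{j-1})\odot\mathbf s_{\mathcal I_j}+\mathbf n_t,\tag{5}$$

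where $\mathbf n_t$ is the accumulated rounding error. The second term is centered given the gradients, and the third is centered given the gradients and lifetimes. Hence the three terms are orthogonal, and the scheme is unbiased for $K=\infty$.

*Distortion.* The entries of $\mathbf n_t$ are uncorrelated. Epoch $j$ has at most $W(\lambda_j)/\lambda_j$ rounds and squared grid size $\lambda_j/L$. Including the rounding upon freezing, each entry has variance at most $(\Psi+4^L\Delta^2)/4=F/4$.

For $j\ge1$, the rounds with $j(\tau)\ge j$ have $v_\tau<\lambda_{j-1}$, so their total variance is at most $W(\lambda_{j-1})$. Lifetimes are shared across blocks, so $A_u$ commutes with the products in (5). By (4), the second term contributes at most $4\kappa\Psi$ to the distortion. For $K=L$, the omitted sum $\mathbf s_T-\mathbf s_{\mathcal I_0}$ contributes at most $4\kappa W(\lambda_{L-1})\le4\kappa\Psi$. Altogether $D\le8\kappa\Psi+F/4\le9\kappa F$.

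*Rate.* The same estimates give $\frac1N\mathbb E\|\mathbf y_t\|^2\le2\kappa V+2\kappa\Psi+F/4\le\Gamma^2$. In epoch $j$, a register is active with probability at most $p_j$. By (3), the expected length per register is at most

$$\log_2(\Gamma/\Delta)+4+p_j\,j-(1-p_j)L=\log_2(\Gamma/\Delta)+4.\qquad\blacksquare$$

### B. Proof of Theorem 1

*1) Auxiliary results:* All converses use independent gradients $\mathbf g_t^u\sim\mathcal N(0,G^2I/M)$, which satisfy AS1 and AS2. The vectors $\mathbf x_t\sim\mathcal N(0,v_tI_N)$ are then independent of each other and of $Z$. Moreover, $m_t$ is a function of $(m_{t-1},\mathbf x_t,Z)$. Kraft's inequality gives $\frac2NH(m_t|Z)\le R\ln4$.

Given a scheme of finite distortion, put $\mathbf b^u:=(U-1)\sqrt M(\hat{\mathbf w}_u-\mathbf w_{T+1})/G$. Define $\tilde{\mathbf s}$ by its blocks $\tilde{\mathbf s}^k:=\sum_uQ_{ku}\mathbf b^u$. By (2),

$$\mathcal E:=\tfrac1N\mathbb E\|\tilde{\mathbf s}-\mathbf s_T\|^2\le\tfrac1N\sum_u\mathbb E\|\mathbf b^u-A_u\mathbf s_T\|^2\le2D .$$

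We use the Gaussian rate-distortion bound [13]. If $\mathbf x\sim\mathcal N(0,vI_N)$ is independent of $Y$ and is estimated from $(m,Y)$ with mean-squared error at most $N\varepsilon$, then

$$H(m|Y)\ge I(\mathbf x;m|Y)\ge\tfrac N2\ln(v/\varepsilon).\tag{6}$$

In the next two lemmas, $\mathbf x_1,\dots,\mathbf x_n$ are independent Gaussian vectors as above, and $Y$ is independent of them. The state $m_0$ is a function of $Y$, and $m_t$ is a discrete function of $(m_{t-1},\mathbf x_t,Y)$. Define

$$\hat{\mathbf s}_t:=\mathbb E[\mathbf s_t|m_t,Y],\quad\varepsilon_t:=\tfrac1N\mathbb E\|\hat{\mathbf s}_{t-1}+\mathbf x_t-\hat{\mathbf s}_t\|^2,\quad V_{t,k}:=\sum_{t<i\le k}v_i .$$

**Lemma 1.** *For every $k\le n$ and $\rho>0$, we have $\mathbb E\|\mathbf s_k-\hat{\mathbf s}_k\|^2=N\sum_{t\le k}\varepsilon_t$ and*

$$\sum_{t\le k}\frac{\varepsilon_t}{\rho+V_{t,k}}\ge\ln\Big(1+\frac{V_{0,k}}\rho\Big)-\frac2NH(m_k|Y).\tag{7}$$

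The identity is the distortion accumulation of [6]. The proof of (7) uses Gaussian smoothing, as in [6], [9], with the later inputs serving as the smoothing noise.

**Lemma 2.** *If $v_t\le\rho$ and $\frac2NH(m_t|Y)\le h$ for all $t\le n$, then*

$$\tfrac1N\mathbb E\|\hat{\mathbf s}_n\|^2\le\frac{(2+h)\,V_{0,n}}{1+\ln(1+V_{0,n}/\rho)} .$$

This is a Gaussian counterpart of the information-variance tradeoff of [7].

**Lemma 3.** *For an interval of rounds $\mathcal I=(i,i']$, let*

$$q_{\mathcal I}:=\tfrac1N\mathbb E\big\|\mathbb E[\mathbf s_{\mathcal I}\,|\,m_{i'},\mathbf x_1,\dots,\mathbf x_i,Z]\big\|^2 .$$

*For an unbiased scheme and any family of disjoint intervals, $\mathcal E\ge\sum_{\mathcal I}(V_{\mathcal I}^2/q_{\mathcal I}-V_{\mathcal I})$.*

The lemmas are proved in Appendix F.

*2) Upper bound:* Let $r=R-4-\frac12\log_2(5\kappa)$, and extend the definition of $\Phi$ to negative arguments. Since $W(\theta\lambda)\le\theta W(\lambda)$ for $\theta\ge1$, we have $\Phi(r)\le1280\kappa\,\Phi(R)$. If $\Phi(r)\le V$, apply Proposition 1 with $\Delta=2^{-r}\sqrt V$, the minimizing $L$, and $K=L$. Otherwise store nothing and output $\mathbf w_{T+1}$. By (4), this has distortion at most $4\kappa V\le4\kappa\Phi(r)$.

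*3) Lower bound:* Let $\Delta^2=4^{-R}V$. By (6), $\mathcal E\ge\Delta^2$, so there is an integer $L\ge1$ with

$$\mathcal E\le4^L\Delta^2\le4\mathcal E.\tag{8}$$

With $\lambda_0=L\Delta^2$, define

$$\mu_t:=\min\{v_t,\lambda_0\},\qquad l_t:=1+\ln\frac{\lambda_0}{\mu_t},\qquad S:=\sum_t\frac{\mu_tl_t}{L+l_t}.$$

We will show that $S\le24\mathcal E$.

Let $t_0$ be the first round with $V_{0,t_0}\ge V/2$. If $c_t\ge0$ and $c_t/v_t$ is non-decreasing, then

$$\sum_{t<t_0}c_t\le\frac{c_{t_0}}{v_{t_0}}\cdot\frac V2\le\sum_{t\ge t_0}c_t.\tag{9}$$

Because $v_t$ is non-increasing, this applies to $c_t=\mu_tl_t/(L+l_t)$ and to $c_t=\mu_tl_t$.

For each $k\ge t_0$, apply (7) with $Y=Z$ and $\rho_k:=\mu_k/(2eL)$. Its right-hand side is at least $\ln(\Delta^2/(2\rho_k))=l_k$. Multiply by $\mu_k/(L+l_k)$, sum over $k$, and use (9) to obtain

$$\frac S2\le\sum_t\varepsilon_t\sum_{k\ge t}\frac{\mu_k}{(L+l_k)(\rho_k+V_{t,k})}.\tag{10}$$

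Put $P:=W(\lambda_0)/\lambda_0$ and $\theta:=\max\{1,(\ln P)/L\}$. In the inner sum, the term $k=t$ is at most $2e$. For $k>t$, we have $l_k\ge l_{t+1}$ and $V_{t,k}\ge X_k:=\mu_{t+1}+\dots+\mu_k$. Also,

$$\sum_{k>t}\frac{\mu_k}{X_k}\le1+\ln\frac{X_T}{\mu_{t+1}}\le l_{t+1}+\ln P .$$

The terms $k>t$ therefore sum to at most $(l_{t+1}+\ln P)/(l_{t+1}+L)\le\theta$. Lemma 1 and the optimality of the conditional mean give $\sum_t\varepsilon_t\le\mathcal E$. Thus (10) yields

$$S\le2(2e+\theta)\,\mathcal E.$$

To bound $\theta$, note that $S\ge P\lambda_0/(L+1)\ge P\Delta^2/2$. With (8), this gives $P\le4^{L+1}(2e+\theta)$. If $\theta\ge6$, then $P=e^{\theta L}$, and so

$$e^\theta/4\le(e^\theta/4)^L\le4(2e+\theta).$$

This is false for every $\theta\ge6$. Hence $\theta<6$ and

$$S\le24\,\mathcal E.\tag{11}$$

Finally, at most $l_t$ of the levels $\lambda_j$ exceed $\mu_t$, and the others sum to at most $\frac43\mu_t$. Therefore

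$$\sum_{j\ge0}\min\{v_t,\lambda_j\}\le\tfrac73\,\mu_tl_t.\tag{12}$$

The first $L$ terms also sum to at most $L\mu_t$, so

$$\frac1L\sum_{j<L}W(\lambda_j)\le\frac73\sum_t\mu_t\min\{1,l_t/L\}\le\frac{14}3S .$$

By (8) and (11), $\Phi(R)\le116\,\mathcal E\le232\,D$. $\blacksquare$

### C. Proof of Theorem 2

The upper bound follows as in Appendix B, with $K=\infty$. The hypothesis ensures that $\Phi_{\rm u}(r)\le V$.

For the lower bound, keep the notation of Appendix B. By (8), (9) and (12), it suffices to prove

$$\sum_{t\ge t_0}\mu_tl_t\lesssim L\mathcal E.\tag{13}$$

The term $t=t_0$ is at most $\lambda_0\le L\mathcal E$. The terms with $l_t\le L$ sum to at most $2LS\le48L\mathcal E$. The remaining rounds form a possibly empty interval $(t_1,T]$ with $t_1\ge t_0$. On it $l_t>L$ and $\mu_t=v_t$, so

$$V_{t_1,T}\le2S\le48\,\mathcal E.\tag{14}$$

We next show that only $O(L)$ bits per register are available for these rounds. For $t>t_1$, the vector $\hat{\mathbf s}_t$ estimates $\mathbf s_{t_1}$ with error at most $2\mathcal E+2V_{t_1,T}\le98\mathcal E$ per entry. Since $V_{0,t_1}\ge V/2$, (6) gives $\frac2NI(\mathbf s_{t_1};m_t|Z)\ge\ln(V/(196\mathcal E))$. For $t_1\le i<t$, it follows that

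$$\tfrac2NH(m_t|\mathbf x_1,\dots,\mathbf x_i,Z)\le R\ln4-\ln\frac{V}{196\mathcal E}\le\ln196+L\ln4\le9L-2.\tag{15}$$

Split $(t_1,T]$ into the nonempty intervals $\mathcal J_j$, $j\ge1$, on which $\lfloor l_t\rfloor=j$. Write $V_j=V_{\mathcal J_j}$. On $\mathcal J_j$ we have $v_t\le\lambda_0e^{1-j}$. Apply Lemma 2 to each interval, with $Y$ consisting of $Z$ and all earlier inputs. By (15),

$$q_{\mathcal J_j}\le\frac{9LV_j}{1+\ln(1+V_je^{j-1}/\lambda_0)} .$$

Lemma 3 and (14) now give

$$\sum_jV_j\big[1+\ln(1+V_je^{j-1}/\lambda_0)\big]\le9L(\mathcal E+V_{t_1,T})\le441L\mathcal E .$$

When $V_j\ge\lambda_0e^{-j/2}$, the bracket is at least $j/2$. These intervals contribute at most $882L\mathcal E$ to $\sum_jjV_j$. The others contribute at most $\lambda_0\sum_jje^{-j/2}\le4L\mathcal E$. As $l_t\le2j$ on $\mathcal J_j$, this proves (13). $\blacksquare$

### D. Proof of Corollary 1

Here $V\asymp1$ and $\Delta^2\asymp4^{-R}$. Splitting the sum at $t=\lambda^{-1/(2\gamma)}$ gives

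$$W(\lambda)\lesssim\lambda\min\{T,\lambda^{-1/(2\gamma)}\},$$

with a matching lower bound for $\lambda\le V$. Both branches decay geometrically along the levels $\lambda_j$. Hence, for either value of $K$,

$$F_K(L,\Delta)\lesssim4^{-R}\big(4^L+\min\{T,(4^R/L)^{1/(2\gamma)}\}\big).\tag{16}$$

For $L\le R$ we have $\lambda_0\le V$, and the term $j=0$ gives the reverse inequality.

Let $n=\min\{T,(4^R/R)^{1/(2\gamma)}\}$. If $L\le R$, then $F_K\gtrsim4^{-R}n$ by the reverse of (16). If $L>R$, the same bound follows from $4^L\ge n$.

For the upper bound take $L=1+\lfloor\log_4n\rfloor$. Then $4^L\le4n$, and either $n=T$ or $L\ge R/(4\gamma)$. In both cases (16) is $O(4^{-R}n)$.

Thus $\Phi\asymp\Phi_{\rm u}\asymp4^{-R}n$. This tends to zero as $R\to\infty$, uniformly in $T$, so the hypothesis of Theorem 2 holds for $R\ge R_0$. $\blacksquare$

### E. Proof of Proposition 2

*Lower bounds.* Under R2, prefix-freeness implies that $(m_T,Z)$ determines all earlier states. By the chain rule, the numbers $r_t:=H(m_t|m_{t-1},Z)/(N\ln2)$ sum to at most $R$. Applying (6) with $Y=(Z,\mathbf x_1,\dots,\mathbf x_{t-1})$ gives $v_t-q_{\{t\}}\ge v_t4^{-r_t}$.

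Since $\hat{\mathbf s}_t-\hat{\mathbf s}_{t-1}$ is an estimate of $\mathbf x_t$ from $m_t$ and this $Y$, we have $\varepsilon_t\ge v_t4^{-r_t}$. With $n=\lfloor R\rfloor$, Jensen's inequality gives

$$\mathcal E\ge nv_n4^{-R/n}\gtrsim1/R.$$

Under R1, Lemma 3 gives $\mathcal E\ge\sum_tv_t/(4^{r_t}-1)$. Fewer than $R$ rounds have $r_t>1$, and the others satisfy $4^{r_t}-1\le3r_t$. By Cauchy–Schwarz,

$$\mathcal E\ge\frac1{3R}\Big(\sum_{t=\lceil R\rceil}^T\eta_t\Big)^2 .$$

Together, the two bounds give $\mathcal E\gtrsim\ln^2(eT/R)/R$.

*Upper bounds.* Fix a real $n\in(0,T]$. Using the seed, keep round $t$ independently with probability $\pi_t=\min\{1,n/t\}$. If it is kept, round $\mathbf x_t$ stochastically to the grid $1/\max\{n,t\}$, and append it using E3 with $\Gamma=1/t$. The decoder sums the stored vectors with weights $1/\pi_t$, which is unbiased.

By (3) and (4), the rounds $t\le n$ cost $O(n)$ in rate and $O(1/n)$ in distortion. Each later round costs $O(n/t)$ in rate and $O(1/(nt))$ in distortion. The totals are $O(n\ln(eT/n))$ and $O(\ln(eT/n)/n)$. Taking $n=cR/\ln(eT/R)$ for a small constant $c$ proves the unbiased bound.

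Without R1, take $n=cR$ and discard all later rounds. By (4), this adds distortion $O(1/n)$. $\blacksquare$

### F. Proofs of Auxiliary Lemmas

*1) Proof of Lemma 1:* Both claims are linear in the $\varepsilon_t$ and the entropy, so we may fix $Y$ and average at the end. Let $\mathbf d_t:=\hat{\mathbf s}_{t-1}+\mathbf x_t-\hat{\mathbf s}_t$, so that

$$\mathbf s_t-\hat{\mathbf s}_t=(\mathbf s_{t-1}-\hat{\mathbf s}_{t-1})+\mathbf d_t .$$

The bracket is centered given $(m_{t-1},\mathbf x_t)$, and this pair determines $\mathbf d_t$ and $m_t$. The identity follows by induction, and we also obtain $\mathbb E[\mathbf d_t|m_t]=0$.

Take an independent $\mathbf z\sim\mathcal N(0,\rho I_N)$. For $0\le t\le k$, set

$$\mathbf a_t:=\hat{\mathbf s}_t+(\mathbf x_{t+1}+\dots+\mathbf x_k+\mathbf z).$$

For $t\ge1$, the bracket is Gaussian with variance $\sigma^2=\rho+V_{t,k}$ per entry, and is independent of $(m_t,\mathbf d_t)$. Thus $\mathbf a_{t-1}=\mathbf a_t+\mathbf d_t$ and $\mathbb E[\mathbf d_t|\mathbf a_t]=0$.

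The density $f$ of $\mathbf a_t$ satisfies

$$-\ln f(\mathbf a)=\frac{\|\mathbf a\|^2}{2\sigma^2}-\psi(\mathbf a)+\text{const},\qquad\psi(\mathbf a):=\ln\mathbb E\exp\frac{2\langle\mathbf a,\hat{\mathbf s}_t\rangle-\|\hat{\mathbf s}_t\|^2}{2\sigma^2}.$$

The function $\psi$ is convex and lies between an affine and a quadratic function, so all expectations below are finite. Conditional Jensen gives $\mathbb E\psi(\mathbf a_{t-1})\ge\mathbb E\psi(\mathbf a_t)$. Also, $\mathbb E\|\mathbf a_{t-1}\|^2=\mathbb E\|\mathbf a_t\|^2+N\varepsilon_t$. Differential entropy, denoted $\mathsf h$, is at most cross-entropy, so

$$\mathsf h(\mathbf a_{t-1})\le-\mathbb E\ln f(\mathbf a_{t-1})\le\mathsf h(\mathbf a_t)+\frac{N\varepsilon_t}{2(\rho+V_{t,k})}.$$

Sum over $t$. The vector $\mathbf a_0$ is Gaussian with variance $\rho+V_{0,k}$ per entry, while $\mathsf h(\mathbf a_k)\le H(m_k)+\mathsf h(\mathbf z)$. This proves (7). $\blacksquare$

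*2) Proof of Lemma 2:* Let $V'=V_{0,n}$, $\Lambda=\ln(1+V'/\rho)$ and $q=\frac1N\mathbb E\|\hat{\mathbf s}_n\|^2$. By Lemma 1, $\sum_t\varepsilon_t=V'-q$. Comparison with integrals gives

$$\sum_kv_k\ln\Big(1+\frac{V_{0,k}}\rho\Big)\ge V'(\Lambda-1),\qquad\sum_{k\ge t}\frac{v_k}{\rho+V_{t,k}}\le1+\Lambda .$$

Multiplying (7) by $v_k$ and summing over $k$ yields $(V'-q)(1+\Lambda)\ge V'(\Lambda-1-h)$, which rearranges to the claim. $\blacksquare$

*3) Proof of Lemma 3:* Let $\mathcal F_t$ be generated by $Z,\mathbf x_1,\dots,\mathbf x_t$. For $\mathcal I=(i,i']$, put

$$\boldsymbol\zeta_{\mathcal I}:=\mathbb E[\tilde{\mathbf s}|\mathcal F_{i'}]-\mathbb E[\tilde{\mathbf s}|\mathcal F_i].$$

The first term depends only on $(m_{i'},Z)$, so $\boldsymbol\zeta_{\mathcal I}$ is a function of $(m_{i'},\mathbf x_1,\dots,\mathbf x_i,Z)$. Unbiasedness for every fixed gradient sequence gives

$$\mathbb E\langle\boldsymbol\zeta_{\mathcal I},\mathbf s_{\mathcal I}\rangle=\mathbb E\langle\tilde{\mathbf s},\mathbf s_{\mathcal I}\rangle=NV_{\mathcal I}.$$

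By Cauchy–Schwarz, $\mathbb E\|\boldsymbol\zeta_{\mathcal I}\|^2\ge NV_{\mathcal I}^2/q_{\mathcal I}$. The vectors $\boldsymbol\zeta_{\mathcal I}-\mathbf s_{\mathcal I}$ are increments of the martingale $\mathbb E[\tilde{\mathbf s}-\mathbf s_T|\mathcal F_t]$ over disjoint intervals. Hence

$$N\mathcal E\ge\sum_{\mathcal I}\mathbb E\|\boldsymbol\zeta_{\mathcal I}-\mathbf s_{\mathcal I}\|^2=\sum_{\mathcal I}\big(\mathbb E\|\boldsymbol\zeta_{\mathcal I}\|^2-NV_{\mathcal I}\big),$$

and the claim follows. $\blacksquare$
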